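\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tol}{\Theta_{\mathrm{tol}}}
\newcommand{\kc}{\kappa_{\mathrm{cont}}}

\title{Memory-Accelerated $R$-Linear Convergence of\\ Rebound-Aware Spectral Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rebound-aware spectral gradient method (RASG) of Zhou, Gu and Yuan extracts $m$ Ritz values from recent gradients and steps with only one of them. It converges $R$-linearly on strictly convex quadratics, but the known factor tends to one exponentially fast in the dimension and does not improve with $m$. We prove that memory accelerates this kind of selection. For condition number $\kappa$, we obtain $\|g^k\|\le C_{m,\kappa}\,e^{-k/\Gamma}\|g^0\|$ with $\Gamma\le\sqrt\kappa/2+O(\kappa\log m/m)$, uniformly in the dimension and the initial point. As $m\to\infty$, the factor tends to the optimal value $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Under the usual full-rank condition, this holds for RASG with ranking by the oldest gradient of the window and safeguard parameter $\gamma<1$. It also holds with the safeguard deleted, for ranking by either the oldest or the newest gradient. For arbitrary RASG parameters we give an explicit dimension-free factor. It is sharp for $\gamma=1$, where memory brings no acceleration. The term $\kappa\log m/m$ is sharp for the class of selection rules that we analyze.
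\end{abstract}

\section{Introduction}

\subsection{Motivation and problem setting}

Limited-memory gradient methods use their history to learn several curvature scales at once. One expects a longer history to give faster convergence, and a convergence theorem should quantify the gain. We study this question for
\[
 \min_{x\in\mathbb R^n}\ f(x)=\tfrac12(x-x^*)^\top A(x-x^*),\qquad A=A^\top\succ0 .
\]
Let $[\mu,L]\subset(0,\infty)$ contain the spectrum of $A$, with $\kappa=L/\mu\ge2$. The methods do not know $\mu$ or $L$. Writing $g^k=\nabla f(x^k)$ and $x^{k+1}=x^k-g^k/\theta_k$, we have
\begin{equation}\label{eq:iter}
 g^{k+1}=(I-A/\theta_k)g^k .
\end{equation}
All reciprocal step-sizes $\theta_k$ below lie in $[\mu,L]$, norms are Euclidean, and arithmetic is exact. Since $\|x^k-x^*\|\le\|g^k\|/\mu$, it suffices to estimate gradients.

\subsection{Convergence rates and related work}

\noindent\textit{Rayleigh-quotient step-sizes.}
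Dai and Liao~\cite{DL} proved that the Barzilai--Borwein (BB) method converges $R$-linearly. Li and Sun~\cite{LS} obtained the factor $1-1/\kappa$, and Huang~\cite{Hu} extended bounds of this type to a class of step-size rules. Yang and Yuan~\cite{YY1} showed that the sharp worst-case asymptotic factor of BB is $(\kappa-1)/(\kappa+1)$. Each of these bounds allows order $\kappa$ iterations per digit of accuracy.

\medskip\noindent\textit{Ritz sweeps.}
Fletcher's limited-memory steepest descent~\cite{Fl} applies all Ritz values of a window in turn. Its $R$-linear convergence is due to Curtis and Guo~\cite{CG} and, without rank or conditioning assumptions, to Yang and Yuan~\cite{YY2}. Gu~\cite{Gu} proved superlinear convergence of cyclic sweep variants, almost everywhere or on open sets, under conditions that tie the dimension to the memory and the number of repetitions.

\medskip\noindent\textit{Single-candidate selection.}
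Gu and Du~\cite{GD} proposed using one Ritz value per refresh, chosen by its estimated weight among those that pass an admissibility safeguard. Zhou, Gu and Yuan~\cite{ZGY} developed this idea into RASG. Their convergence result \cite[Section~5]{ZGY} is proved by induction over the eigenvalues. It gives the factor $2^{-1/(2M)}$ with a block length $M$ that is exponential in $n$ and increases with the memory. That proof uses the safeguard and makes no use of the ranking. We know of no earlier worst-case factor for these methods that improves with memory.

Ranking by weight resembles the choice of Leja points, whose use in Richardson iteration was studied by Reichel~\cite{Re}. Here, however, only $m$ candidates are available, their weights are out of date, and the winner may lie in a gap of the spectrum. This raises two questions:
\begin{enumerate}
 \item Does the ranking alone force convergence?
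 \item How much does memory improve the worst-case factor when the dimension is unrestricted?
\end{enumerate}

\subsection{Contributions}

\begin{enumerate}
\item \textit{Acceleration by memory.}
Theorem~\ref{thm:main} bounds every rule whose selected Ritz value carries a fixed fraction of the total score. For RASG with the recommended score, ranking index $1$, $\gamma<1$, zero stopping tolerance and full-rank windows, it gives
\begin{equation}\label{eq:headline}
 \|g^k\|\le \exp\Bigl(O\bigl(m\log^2(m\kappa)\bigr)-\frac k\Gamma\Bigr)\|g^0\|,
 \qquad
 \Gamma\le\min\Bigl\{\kappa,\ \frac{\sqrt\kappa}{2}+O\Bigl(\frac{\kappa\log m}{m}\Bigr)\Bigr\}.
\end{equation}
Memory of order $\sqrt\kappa\log\kappa$ therefore yields the optimal order $\Gamma=O(\sqrt\kappa)$.

\item \textit{Removal of the safeguard.}
The bound \eqref{eq:headline} remains valid when the safeguard is deleted. It then also covers the ranking index $m$ recommended in~\cite{ZGY}.

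\item \textit{Arbitrary parameters and sharpness.}
For every configuration of RASG, we prove the factor $\max\{1-1/\kappa,1/(1+\gamma)\}$ with a dimension-free prefactor. For $\gamma=1$ this factor is sharp at every memory size. We also show that the term $\kappa\log m/m$, including the logarithm, is sharp for the class covered by Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:local} describes the selection rules and locates gradient components near the selected Ritz value. Section~\ref{sec:rebound} bounds the rebound of these components. Section~\ref{sec:conv} derives the accelerated rate, Section~\ref{sec:sharp} gives lower bounds, and Section~\ref{sec:concl} lists what remains open. Proofs are in the appendices. The letter $C$ denotes a positive absolute constant that may change at each occurrence, and $X\asymp Y$ means $Y/C\le X\le CY$.

\section{Finite-Moment Localization of Ritz Step-Sizes}\label{sec:local}

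Let $\Pi_I$ be the spectral projector of $A$ for a set $I$, and let $\mathcal R(w)=w^\top Aw/\|w\|^2$. Since $|1-\lambda/\theta_k|\le\kappa$ on $[\mu,L]$,
\begin{equation}\label{eq:growth}
 \|\Pi_Ig^k\|\le\kappa^{k-j}\|\Pi_Ig^j\|,\qquad j\le k .
\end{equation}
We assume that the gradients under discussion are nonzero, since otherwise there is nothing to estimate.

\subsection{Ritz candidates and the RASG rule}

Fix a memory size $m\ge2$ and an \emph{anchor} $w=g^p$. The window $g^p,\dots,g^{p+m-1}$ spans the same space as $w,Aw,\dots,A^{m-1}w$. Let $\vartheta_j$ be the Ritz values of $A$ on this space, $v_j$ the unit Ritz vectors, and $t_j=(w^\top v_j)^2>0$. These are the nodes and weights of Gauss quadrature for the spectral measure of $w$ (see~\cite{GM}):
\begin{equation}\label{eq:gauss}
 \sum_jt_jF(\vartheta_j)=w^\top F(A)w\qquad\text{for every polynomial $F$ with }\deg F\le2m-1 .
\end{equation}
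A rank-deficient window spans an invariant subspace, so \eqref{eq:gauss} then holds with fewer than $m$ nodes.

For a ranking index $\nu\in\{1,\dots,m+1\}$ and an exponent $r\ge0$, put
\begin{equation}\label{eq:score}
 q(\lambda)=\prod_{l=p}^{p+\nu-2}(1-\lambda/\theta_l),\qquad s_j=q(\vartheta_j)^2t_j,\qquad \eta_j=\vartheta_j^{\,r}s_j .
\end{equation}
In the notation of~\cite{ZGY}, $\nu=\mathrm{ind_r}$ and $r=r_\theta/r_t$, and the score used there is $\eta_j^{r_t}$. The recommended values are $\nu=m$ and $r=2$.

RASG begins with $m$ steps at $\theta_k=\mathcal R(g^0)$. A refresh at iteration $k$ uses the anchor $w=g^{k-m}$ and the admissible set
\begin{equation}\label{eq:filter}
 \mathcal I=\bigl\{j:\vartheta_j\ge\tfrac{1+\gamma}2\mathcal R(w)\bigr\},\qquad\gamma\in(0,1].
\end{equation}
The method takes the highest-scoring member of a continuation set $\mathcal J\subseteq\mathcal I$ for at most $\kc$ steps. If $\mathcal J$ is empty, it takes the highest-scoring member of $\mathcal I$ for one step. On a rank-deficient window it falls back on $\theta_k=\mathcal R(w)$.

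A candidate enters $\mathcal J$ only if an estimate of its weight, which is at most $\kappa^{2m}\|w\|^2$, exceeds a threshold and would reach it within $\kc$ contractions by a positive predicted ratio. The threshold lies between fixed positive multiples of $\tol^2$, where $\tol$ is the stopping tolerance. Hence $\mathcal J$ is always empty in the nonterminating version $\tol=0$. For $\tol>0$, it is empty once $\|w\|$ is small enough. We use no other property of $\mathcal J$.

\subsection{Dominant selection}

\begin{definition}[Dominant run]\label{def:dom}
Let $1\le\nu\le m\le d$, $r\ge0$ and $K\ge1$. A run of \eqref{eq:iter} with all $\theta_k\in[\mu,L]$ is \emph{$K$-dominant with lag $d$} if every step $k\ge m$ has an anchor index $p\ge0$ with $m\le k-p\le d$ and a candidate $i$ of that anchor such that
\[
 \theta_k=\vartheta_i,\qquad \eta_i\ge K^{-1}\textstyle\sum_j\eta_j .
\]
\end{definition}

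\begin{proposition}[Dominant versions of RASG]\label{prop:instances}
Suppose that every window has full rank, as in \cite[(2.9)]{ZGY}, or that rank-deficient windows are processed like the others, with fewer candidates. The following methods generate dominant runs.
\begin{enumerate}
\item[(i)] RASG with $\nu=1$, $\gamma<1$ and $\tol=0$. Here $K=2m\kappa^{\max\{1-r,0\}}/(1-\gamma)$ and $d=m$.
\item[(ii)] RASG with all candidates admissible, any $\nu\le m$, and $\tol=0$. Here $K=m$ and $d=m$.
\item[(iii)] RASG with \eqref{eq:filter} replaced by $\{j:\eta_j\ge\frac12\max_l\eta_l\}$, any $\nu\le m$, and any $\tol\ge0$. Here $K=2m$ and $d=m+\kc-1$.
\end{enumerate}
\end{proposition}

\subsection{Gradient components near a dominant candidate}

For a dominant run, define
\[
 J=\lceil r+\log_2K\rceil+2,\qquad \Lambda=(d+J)\log(m\kappa),\qquad \xi(\theta)=\min\{\theta-\mu,\,L-\theta\}.
\]

\begin{lemma}[Localization]\label{lem:local}
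Consider a step $k\ge d$ of a dominant run and write $\theta=\theta_k$. Then
\begin{equation}\label{eq:visible}
 \|g^{k+1}\|\le e^{C\Lambda}\|\Pi_Ig^{k-d}\|
\end{equation}
for each of the following intervals:
\begin{enumerate}
\item[(a)] $I=[\mu,5\theta/4]$;
\item[(b)] $I=[\theta-\delta,\theta+\delta]$, if $0<\delta\le\theta$ and at least $J$ zeros of $q$, counted with multiplicity, lie within $\delta/3$ of $\theta$;
\item[(c)] $I=[\theta-\delta,\theta+\delta]$ with $\delta=32\bigl(\sqrt{L\xi(\theta)}/M+L/M^2\bigr)$, if $M=\lfloor(m-\nu)/J\rfloor\ge1$ and $\delta\le\theta$.
\end{enumerate}
\end{lemma}

Memory thus helps in two ways. With ranking by an old gradient, part (c) keeps every step close to a significant component. With ranking by a recent gradient, a step may fall deep into a gap, but part (b) limits how often this can happen at one place.

\section{Rebound Dynamics and Backward Comparison}\label{sec:rebound}

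\subsection{A one-sided comparison}

We trace the gradient backward in time and pass to a lower part of the spectrum whenever a step would amplify the current part. The number of such passages depends on $\log\kappa$ and not on $n$.

\begin{lemma}\label{lem:one}
Let $1<a<b$, $4/3\le b\le2$ and $Z\ge1$. Suppose that $\|g^{k+1}\|\le Z\|\Pi_{[\mu,a\theta_k]}g^{k-d}\|$ for $d\le k<N$. Then
\[
 \|g^N\|\le(3\kappa)^d\,(3^{d+1}Z)^{\log\kappa/\log(b/a)}\,\|g^0\|\prod_{k<N}\max\{1-\mu/\theta_k,\ b-1\}.
\]
\end{lemma}

For a dominant run, Lemma~\ref{lem:local}(a) allows $a=5/4$ and $b=4/3$. Since $\max\{1-y,1/3\}\le e^{-y}$ on $[0,1]$, we obtain
\begin{equation}\label{eq:one}
 \log\frac{\|g^N\|}{\|g^0\|}\le C\Lambda\log\kappa-\sum_{k<N}\frac\mu{\theta_k}.
\end{equation}
The lemma also applies under exactly the hypotheses of the convergence result in~\cite{ZGY}.

\begin{proposition}[Arbitrary parameters]\label{prop:all}
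For any parameters of RASG, with continuation phases and fallback steps allowed, and with $d=m+\kc-1$,
\[
 \|g^N\|\le\exp\Bigl(\frac C\gamma\Bigl(d\log\kappa+\log\frac1\gamma\Bigr)\log\kappa\Bigr)\,
 \max\Bigl\{1-\frac1\kappa,\ \frac1{1+\gamma}\Bigr\}^N\|g^0\| .
\]
\end{proposition}

\subsection{A two-sided comparison}\label{sec:two}

Fix a dominant run and a multiple $N\ge2d$ of $d$. Replace $A$ by its compression to $\operatorname{span}\{g^0,\dots,A^Ng^0\}$. This preserves $g^0,\dots,g^N$ and the Ritz data of all steps $k<N$, and the spectrum stays in $[\mu,L]$. We may therefore assume $n\le N+1$.

For $u=2d,3d,\dots,N$, \emph{block $u$} consists of the steps $u-d\le k<u$. For an eigenvalue $\lambda$, let $W_k(\lambda)=\log\|\Pi_{\{\lambda\}}g^k\|\in[-\infty,\infty)$. The \emph{visible} eigenvalues of block $u$ are
\[
 E_u=\{\lambda:\ \log\|g^u\|\le W_{u-2d}(\lambda)+B\},\qquad B=C_1\Lambda+\log(N+1).
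\]
If $k$ is in block $u$, then \eqref{eq:growth} and \eqref{eq:visible} give $\|g^u\|\le\kappa^{d}e^{C\Lambda}\|\Pi_Ig^{u-2d}\|$. Hence we can fix an absolute constant $C_1\ge2$ so that
\begin{equation}\label{eq:meet}
 \text{every interval given by Lemma~\ref{lem:local} for a step of block $u$ meets $E_u$.}
\end{equation}
Put $\Delta=\mu/m^2$ and, for $k$ in block $u$,
\[
 \varrho_k=\max\{\Delta,\dist(\theta_k,E_u)\},\qquad
 \phi_k(z)=\min\bigl\{\max\{|z-\theta_k|,\,35\varrho_k\},\ \theta_k+3z\bigr\}.
\]

\begin{lemma}\label{lem:two}
For every $z\in[\mu,L]$ that is not an eigenvalue,
\[
 \log\frac{\|g^N\|}{\|g^0\|}\le CB\log(m\kappa)+\sum_{k=d}^{N-1}\log\frac{\phi_k(z)}{\theta_k}.
\]
\end{lemma}

Up to the regularization in $\phi_k$, the whole gradient thus decays at least as fast as a fictitious component placed at an arbitrary point $z$. The proof follows two reference eigenvalues backward in time, one on each side of $z$. We adapt this device from the work of Andrievskii and Nazarov~\cite{AN} on Lebesgue constants of quasi-Leja points. The additional difficulties here are the lag and the steps that lie far from every visible eigenvalue.

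\section{Convergence Analysis}\label{sec:conv}

We now average Lemma~\ref{lem:two} over $z$. Without regularization, every step would contribute exactly the Chebyshev rate. Most of the loss due to regularization will be charged to the sum in \eqref{eq:one}.

\medskip\noindent\textit{Setup.}
Define
\begin{equation}\label{eq:eps}
 \beta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
 \varepsilon=\min\Bigl\{\frac J{m-\nu},\ \frac{J+d-\nu}m\Bigr\},
\end{equation}
where $J/0=\infty$. Then $\sinh^2(\beta/2)=1/(\kappa-1)$, $2/\sqrt\kappa\le\beta\le2/\sqrt{\kappa-1}\le2$, and $\varepsilon\ge1/m$. Let $\varpi$ be the probability measure on $[\mu,L]$ under which $1/z$ has the arcsine distribution on $[1/L,1/\mu]$, that is,
\[
 \mathrm d\varpi(z)=\frac{\sqrt{\mu L}\dd z}{\pi z\sqrt{(z-\mu)(L-z)}} .
\]
In the setting of Section~\ref{sec:two}, put $N'=N-d$ and
\[
 \Omega(\theta,\delta)=\frac{\sqrt\mu}{\theta}\frac{\delta}{\sqrt{\xi(\theta)+\delta}},\qquad
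 \delta_k=\min\Bigl\{\varrho_k,\frac{\theta_k}{70}\Bigr\},\qquad
 \Omega_k=\Omega(\theta_k,\delta_k),\qquad S=\sum_{k=d}^{N-1}\frac\mu{\theta_k}.
\]

\begin{lemma}[Loss in one step]\label{lem:loss}
If $\theta\in[\mu,L]$ and $0<\delta\le\theta/2$, then $\varpi([\theta-\delta,\theta+\delta])\asymp\Omega(\theta,\delta)$. Moreover,
\[
 \int\log\frac{\phi_k(z)}{\theta_k}\dd\varpi(z)\le-\beta+C\Omega_k,\qquad d\le k<N .
\]
\end{lemma}

\begin{lemma}[Total loss]\label{lem:total}
Suppose that $\varepsilon\le1$.
\begin{enumerate}
\item[(a)] If $\varepsilon=J/(m-\nu)$, then $\sum_{k=d}^{N-1}\Omega_k\le C\varepsilon\sqrt\kappa\,S$.
\item[(b)] If $\varepsilon=(J+d-\nu)/m$, then $\sum_{k=d}^{N-1}\Omega_k\le C\varepsilon N'/Y+\varepsilon S+\mathbf 1_{\{Y>1\}}YS$ for every $Y\ge1$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Memory-accelerated $R$-linear convergence]\label{thm:main}
There is an absolute constant $C$ such that every $K$-dominant run with lag $d$, in any dimension and from any initial point, satisfies
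\[
 \|g^N\|\le\exp\Bigl(C(d+J)\log^2(m\kappa)-\frac N\Gamma\Bigr)\|g^0\|,
 \qquad \Gamma=\min\Bigl\{\kappa,\ \frac1\beta+C\varepsilon\kappa\Bigr\},
\]
at every iteration $N\ge0$. Here $J=\lceil r+\log_2K\rceil+2$, and $\beta$ and $\varepsilon$ are given by \eqref{eq:eps}.
\end{theorem}

\begin{corollary}[Rates for RASG]\label{cor:rasg}
Consider any method in Proposition~\ref{prop:instances}, with $r$, $\gamma$ and $\kc$ fixed, and with $r\ge1$ in case (i).
\begin{enumerate}
\item[(a)] If $\nu\le m/2$ or $\nu=m$, then \eqref{eq:headline} holds. For the other $\nu\le m$, it holds with $\sqrt{\log m/m}$ in place of $\log m/m$.
\item[(b)] For fixed $\kappa$, the factor $e^{-1/\Gamma}$ tends to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as $m\to\infty$.
\item[(c)] If method (i) is run with $\tol>0$ and continued past its stopping test, then still $\limsup_k\|g^k\|^{1/k}\le e^{-1/\Gamma}$.
\end{enumerate}
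\end{corollary}

\begin{remark}[The prefactor]
A prefactor that is exponential in $m$ cannot be avoided. For $A=\operatorname{diag}(1,\kappa)$ and $g^0=(1,\kappa^{-1/2})^\top$, the warm start alone gives $\|g^m\|\ge\kappa^{-1/2}(\kappa/2-1)^m$. Because of the prefactor, \eqref{eq:headline} shows the gain only after an initial stage, whose length for $m\le\sqrt\kappa$ is of order $\kappa$ up to logarithms.
\end{remark}

\begin{remark}[The rank condition]
Acceleration fails if the fallback step is allowed. For $m\ge3$, $A=\operatorname{diag}(\mu,L)$ and $g^0=(1,1)^\top$, RASG takes $\theta_k=(\mu+L)/2$ forever and has factor $(\kappa-1)/(\kappa+1)$. Keeping the Ritz values of a rank-deficient window, as Proposition~\ref{prop:instances} permits, removes this defect.
\end{remark}

\section{Sharpness of the Rates}\label{sec:sharp}

The term $1/\beta$ in Theorem~\ref{thm:main} is optimal by the classical lower bound for Krylov methods: for each $N$ there is a problem with spectrum in $[\mu,L]$ on which every choice of step-sizes gives $\|g^N\|\ge\|g^0\|/\cosh(N\beta)$; see \cite[Chapter~3]{Gr}. The next two results concern the condition $\gamma<1$ and the term $\varepsilon\kappa$.

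\begin{proposition}[No acceleration for $\gamma=1$]\label{prop:gamma}
Let $\gamma=1$, with $m\ge2$ and all other parameters arbitrary. For each $\rho<1-1/\kappa$ there is a problem of dimension $m+1$ with spectrum in $[\mu,L]$ on which RASG, run indefinitely, has only full-rank windows and satisfies $\liminf_k\|g^k\|^{1/k}>\rho$.
\end{proposition}

Together with Proposition~\ref{prop:all}, this shows that the worst-case factor for $\gamma=1$ is exactly $1-1/\kappa$.

\begin{proposition}[Sharpness for dominant runs]\label{prop:lower}
Let $r\ge0$ and $m=\ell M$, with integers $\ell\ge2$ and $1\le M\le1/\beta$. There is a dominant run with $\nu=1$, $d=3m$ and $K=mC^\ell(CM^2)^r$ such that $\limsup_k\|g^k\|^{1/k}\ge e^{-CM/\kappa}$.
\end{proposition}

For fixed $r$ and $\ell\ge\log m$, Theorem~\ref{thm:main} gives $\Gamma=O(\kappa/M)$ for these parameters, so the two bounds match. The choice $\ell\asymp\log m$ has $K=m^{O(1)}$ and forces $\Gamma$ to be of order $\kappa\log m/m$. The run in this example is dominant, but it is not generated by RASG.

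\section{Conclusion}\label{sec:concl}

Selecting one Ritz value by weight is enough to convert memory into a better worst-case factor. The number of iterations per digit falls from order $\kappa$ to order $\sqrt\kappa+\kappa\log m/m$, in every dimension and without a safeguard.

We have not proved acceleration for $\nu=m+1$, or for the original safeguard with $\gamma<1$ and $\nu>1$. The latter case includes the index $\nu=m$ used in the experiments of~\cite{ZGY}. There the safeguard and the ranking refer to different gradients, so the safeguard may reject every dominant candidate, and our bound is Proposition~\ref{prop:all}. It also remains open whether the factor $\log m$ is needed for RASG itself.

\appendix

\section{Proofs for Section~\ref{sec:local}}

\begin{proof}[Proof of Proposition~\ref{prop:instances}]
Cases (ii) and (iii) hold because there are at most $m$ candidates. In case (i), $s_j=t_j$, and \eqref{eq:gauss} gives
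\[
 \sum_{j\notin\mathcal I}\vartheta_jt_j\le\frac{1+\gamma}2\mathcal R(w)\|w\|^2=\frac{1+\gamma}2\sum_j\vartheta_jt_j .
\]
So $\mathcal I$ carries at least the fraction $(1-\gamma)/2$ of $\sum_j\vartheta_jt_j$. Multiply each term by $\vartheta_j^{r-1}$. For $r\ge1$ the fraction does not decrease, since $\mathcal I$ consists of the largest nodes. For $r<1$ it decreases by a factor of at most $\kappa^{1-r}$. Finally, the selected candidate carries at least $1/m$ of the score of $\mathcal I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We test \eqref{eq:gauss} with polynomials of controlled sign, as in the classical Chebyshev--Markov--Stieltjes inequalities. Let $\theta=\vartheta_i$. Since $\deg q\le m-1$, we have $\sum_js_j=\|g^{p+\nu-1}\|^2$. Dominance and \eqref{eq:growth} then give
\[
 s_i\ge K^{-1}\kappa^{-r}\|g^{p+\nu-1}\|^2\ge e^{-C\Lambda}\|g^{k+1}\|^2 .
\]
It suffices to find $F$ of degree at most $2m-1$ with
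\begin{equation}\label{eq:test}
 F\le e^{C\Lambda}\ \text{on }[\mu,L],\qquad F\le0\ \text{on }[\mu,L]\setminus I,\qquad \sum_jt_jF(\vartheta_j)\ge e^{-C\Lambda}s_i .
\end{equation}
Indeed, \eqref{eq:gauss} then gives $s_i\le e^{C\Lambda}\|\Pi_Iw\|^2$, and $\|\Pi_Iw\|\le\kappa^d\|\Pi_Ig^{k-d}\|$.

\medskip\noindent\textit{Part (a).}
With $c=5\theta/4$, take $F(\lambda)=(1-\lambda/c)\prod_{\vartheta_j>c}(1-\lambda/\vartheta_j)^2$. Its degree is at most $2m-1$. It is at most $1$ on $[\mu,L]$, nonpositive beyond $c$, and nonnegative at all nodes. Also $F(\theta)\ge5^{1-2m}$ and $t_i\ge\kappa^{-2m}s_i$. This proves \eqref{eq:test}.

\medskip\noindent\textit{A common construction for (b) and (c).}
Write $y=|\lambda-\theta|/\delta$. Suppose that a polynomial $U$ of degree at most $m-1-J$ satisfies, on $[\mu,L]$,
\begin{equation}\label{eq:U}
 U(\theta)=q(\theta),\qquad|U|\le e^{C\Lambda},\qquad|U(\lambda)|\le(2y)^{-J}|q(\lambda)|\ \text{ whenever }y\ge1 .
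\end{equation}
Take $F=(\lambda/\theta)^{\lceil r\rceil}(1-y^2)U^2$. Its degree is at most $2m+\lceil r\rceil-2J\le2m-1$, and the first two conditions of \eqref{eq:test} hold. For $y\le1$ we have $F\ge0$. For $y>1$, the assumption $\delta\le\theta$ gives $\lambda/\theta\le2y$, and so
\[
 |F(\lambda)|\le(\lambda/\theta)^r\,2y^3(2y)^{-2J}q(\lambda)^2\le2\cdot4^{-J}(\lambda/\theta)^rq(\lambda)^2 .
\]
Consequently
\[
 \sum_jt_jF(\vartheta_j)\ge s_i-2\cdot4^{-J}\theta^{-r}\sum_j\eta_j\ge(1-2\cdot4^{-J}K)s_i\ge s_i/2 .
\]
It remains to construct $U$.

\medskip\noindent\textit{Part (b).}
In $q$, replace $J$ factors $1-\lambda/\theta_l$ with $|\theta_l-\theta|\le\delta/3$ by the constants $1-\theta/\theta_l$. The resulting $U$ has degree at most $m-1-J$ and is bounded by $\kappa^m$. For $y\ge1$ we have $|\lambda-\theta_l|\ge2y\delta/3\ge2y|\theta-\theta_l|$, which gives \eqref{eq:U}.

\medskip\noindent\textit{Part (c).}
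Write $\theta=\frac{L+\mu}2+\frac{L-\mu}2\cos\psi$ with $\psi\in[0,\pi]$. We claim that some Chebyshev polynomial $T_j$ with $1\le j\le M$ satisfies
\begin{equation}\label{eq:cheb}
 |T_j'(\cos\psi)|=\frac{j|\sin j\psi|}{\sin\psi}\ge\frac18\min\Bigl\{\frac M{\sin\psi},\,M^2\Bigr\},
\end{equation}
with limits taken at the endpoints. By symmetry assume $\psi\le\pi/2$. If $M\psi\le\pi/2$, take $j=M$. Otherwise $M\ge2$ and $\lfloor M/2\rfloor\psi>\pi/6$. The least $l$ with $l\psi\ge\pi/6$ then has $l\le M/2$ and $l\psi\le\pi/2$. Since $|\sin M\psi|+|\sin(M-l)\psi|\ge\sin l\psi\ge1/2$, one of $j=M$ and $j=M-l$ works.

Let
\[
 Q(\lambda)=T_j\Bigl(\frac{2\lambda-L-\mu}{L-\mu}\Bigr),\qquad H(\lambda)=\frac{Q(\lambda)-Q(\theta)}{Q'(\theta)(\lambda-\theta)} .
\]
Then $H$ is a polynomial of degree at most $M-1$ with $H(\theta)=1$. Since $|T_j'|\le M^2$ on $[-1,1]$, \eqref{eq:cheb} gives $|H|\le8M$ on $[\mu,L]$. Since $(L-\mu)\sin\psi\le2\sqrt{L\xi(\theta)}$, it also gives $4/|Q'(\theta)|\le\delta$, and hence $|H|\le1/(2y)$ on $[\mu,L]$. Thus $U=qH^J$ satisfies \eqref{eq:U}, and its degree is at most $\nu-1+J(M-1)\le m-1-J$.
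\end{proof}

\section{Proofs for Section~\ref{sec:rebound}}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Put $c_k=\max\{1-\mu/\theta_k,b-1\}\ge1/3$. We follow $\|\Pi_{[\mu,X]}g^u\|$ backward, starting from $(u,X)=(N,L)$. While $u>d$, let $k=u-1$.

If $X\le b\theta_k$, then $|1-\lambda/\theta_k|\le c_k$ on $[\mu,X]$, and we pass to $(k,X)$ at the cost of a factor $c_k$. Otherwise we use the hypothesis and pass to $(k-d,a\theta_k)$ at the cost of a factor $Z\le3^{d+1}Z\prod_{j=k-d}^kc_j$. A move of the second kind multiplies $X$ by less than $a/b$ and keeps $X\ge\mu$. So there are at most $\log\kappa/\log(b/a)$ such moves. The process ends with $0\le u\le d$, where $\|g^u\|\le(3\kappa)^d\|g^0\|\prod_{j<u}c_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Take $a=(2+\gamma/2)/(1+\gamma)$ and $b=(2+\gamma)/(1+\gamma)$, so that $b-1=1/(1+\gamma)$ and $b/a\ge1+\gamma/5$. Every step $k\ge d$, including a fallback step, has an anchor $w=g^p$ with $k-d\le p\le k$ and $a\theta_k\ge(1+\gamma/4)\mathcal R(w)$. Markov's inequality for the spectral measure of $w$ gives $\|\Pi_{[\mu,a\theta_k]}w\|^2\ge\frac\gamma5\|w\|^2$. By \eqref{eq:growth}, Lemma~\ref{lem:one} applies with $Z=\kappa^{d+1}\sqrt{5/\gamma}$.
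\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
A \emph{state} is a triple $(u,a,b)$, where $u$ is a multiple of $d$, $a,b\in(0,\infty]$, and each of $z-a$ and $z+b$ is an eigenvalue if it is finite. When $\min\{a,b\}<\infty$, let $\sigma$ be the probability measure with masses at $z-a$ and $z+b$ proportional to $1/a$ and $1/b$. The \emph{value} of the state is $\Phi=\int W_u\dd\sigma$. We start from $(N,\infty,\infty)$, with value $\log\|g^N\|$, and make the following moves while $u\ge2d$. The value after a move is denoted by $\Phi'$.

\medskip\noindent\textit{Case 1: a switch.}
Suppose that $b>\Delta$ and some $\lambda\in E_u$ satisfies $0<\lambda-z<0.9b$. Move to $(u-2d,a,\lambda-z)$. The mass at $z-a$ does not increase, so the new measure arises from $\sigma$ by transferring mass to $\lambda$. Mass transferred from a point $\lambda'$ satisfies
\[
 W_u(\lambda')\le\log\|g^u\|\le W_{u-2d}(\lambda)+B .
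\]
Mass that stays satisfies $W_u\le W_{u-2d}+2d\log\kappa\le W_{u-2d}+B$. Hence $\Phi\le\Phi'+B$. For the initial state this is the definition of $E_u$. If there is no such switch on the right of $z$, we make the symmetric one on the left whenever possible. Since $E_N\ne\emptyset$ by \eqref{eq:meet}, the first move is a switch.

\medskip\noindent\textit{Case 2: no switch is possible.}
Then every $\lambda\in E_u$ satisfies
\begin{equation}\label{eq:noswitch}
 b\le\max\{\Delta,\tfrac{10}9(\lambda-z)\}\ \text{ if }\lambda>z,\qquad
 a\le\max\{\Delta,\tfrac{10}9(z-\lambda)\}\ \text{ if }\lambda<z .
\end{equation}
Move to $(u-d,a,b)$. We claim that every step $k$ of block $u$ satisfies
\begin{equation}\label{eq:step}
 D_k:=\exp\int\log|\lambda-\theta_k|\dd\sigma(\lambda)\le\phi_k(z).
\end{equation}
By \eqref{eq:iter}, this gives $\Phi\le\Phi'+\sum_{k=u-d}^{u-1}\log(\phi_k(z)/\theta_k)$. To prove the claim, note first that Jensen's inequality yields
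\begin{equation}\label{eq:jensen}
 D_k\le|z-\theta_k|+\int|\lambda-z|\dd\sigma\le|z-\theta_k|+2\min\{a,b\}.
\end{equation}

If $|z-\theta_k|<10\varrho_k$, then $\dist(z,E_u)\le11\varrho_k$. By \eqref{eq:noswitch}, $\min\{a,b\}\le\frac{110}9\varrho_k$, and \eqref{eq:jensen} gives $D_k\le35\varrho_k$.

If $\theta_k-z\ge10\varrho_k$, then $E_u$ has a point in $(z,z+1.1(\theta_k-z)]$, and \eqref{eq:noswitch} gives $b\le\frac54(\theta_k-z)$. Thus $y=(\lambda-z)/(\theta_k-z)$ is at most $5/4$ on the support of $\sigma$. Its mean is zero if $a<\infty$ and positive if $a=\infty$. Since $\log|1-y|\le-y$ for all $y\le5/4$, we get $D_k\le|z-\theta_k|$. The case $z-\theta_k\ge10\varrho_k$ is symmetric.

It remains to show $D_k\le\theta_k+3z$. If $a<\infty$, then $a\le z$, and \eqref{eq:jensen} suffices. If $a=\infty$, then $E_u$ lies to the right of $z$ by \eqref{eq:noswitch}, and it has a point not exceeding $5\theta_k/4$ by \eqref{eq:meet}. Hence $b\le2\theta_k$ and $D_k=|z+b-\theta_k|\le z+\theta_k$. This proves \eqref{eq:step}.

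\medskip\noindent\textit{Summation.}
After its first switch, $b$ is at most $L$. Each later switch of $b$ multiplies it by less than $0.9$, and these switches stop once $b\le\Delta$. The same holds for $a$, so there are at most $C\log(m\kappa)$ switches. Each skips at most $2d$ terms of the sum in the lemma. Since $\phi_k(z)/\theta_k\ge1/(m^2\kappa)$, restoring these terms costs at most $4\Lambda$ per switch. The process ends with $u\in\{0,d\}$, where $\Phi\le\log\|g^0\|+\Lambda$. Adding the inequalities for all moves proves the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:conv}}

We use three facts that follow from the definition of $\Omega$. It increases with $\delta$, and
\begin{equation}\label{eq:Omega}
 \Omega(\theta,\delta)\le\sqrt{\mu\delta}/\theta,\qquad
 \Omega(\theta,y\delta)\le\max\{y,\sqrt y\}\,\Omega(\theta,\delta)\quad(y>0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
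Since $\kappa\ge2$, we have $(z-\mu)(L-z)\asymp L\xi(z)$. On $I=[\theta-\delta,\theta+\delta]\cap[\mu,L]$ we also have $z\asymp\theta$. So the first claim reduces to
\[
 \int_I\xi(z)^{-1/2}\dd z\asymp\delta/\sqrt{\xi(\theta)+\delta}.
\]
The lower bound holds because $I$ has length at least $\delta$ and $\xi\le\xi(\theta)+\delta$ on $I$. For the upper bound, if $\xi(\theta)\ge2\delta$, use $\xi\ge\xi(\theta)/2$ on $I$. Otherwise the integral is at most $2\int_0^{3\delta}y^{-1/2}\dd y$.

For the second claim we use the logarithmic potential of the arcsine distribution (see~\cite{Ra}). Under that distribution on $[1/L,1/\mu]$, the mean of $\log|\zeta-\alpha|$ equals a constant plus $G(\alpha)$, where $G=0$ on the interval and
\[
 \sinh\frac{G(\alpha)}2=\sqrt{\frac{1/L-\alpha}{1/\mu-1/L}},\qquad\alpha<1/L .
\]
In particular $G(0)=\beta$. Substituting $\zeta=1/z$ gives
\begin{equation}\label{eq:potential}
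 \int\log|1-\alpha z|\dd\varpi(z)=G(\alpha)-\beta .
\end{equation}

Suppose that $\delta_k=\varrho_k$, so that $35\delta_k\le\theta_k/2$. By \eqref{eq:potential} with $\alpha=1/\theta_k$, the integral in the lemma exceeds $-\beta$ by at most
\[
 \int\log_+\frac{35\delta_k}{|z-\theta_k|}\dd\varpi(z)
 =\int_0^{35}\varpi\bigl([\theta_k-y\delta_k,\theta_k+y\delta_k]\bigr)\frac{\mathrm dy}y\le C\Omega_k .
\]
The last step uses the first claim and \eqref{eq:Omega}.

Otherwise $\delta_k=\theta_k/70$, and $\xi(\theta_k)\le\theta_k$ gives $\sqrt{\mu/\theta_k}\le C\Omega_k$. Use $\phi_k(z)\le\theta_k+3z$ and \eqref{eq:potential} with $\alpha=-3/\theta_k$. The excess is at most $G(-3/\theta_k)\le2\sqrt{8\mu/\theta_k}\le C\Omega_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
\textit{Part (a).}
Here $M=\lfloor1/\varepsilon\rfloor\ge1$ and $1/M\le2\varepsilon$. Let $\delta^*$ be the radius in Lemma~\ref{lem:local}(c) for step $k$. Then $\delta_k\le\delta^*$. This is clear if $\delta^*>\theta_k$, and otherwise it follows from \eqref{eq:meet} and $\Delta\le\delta^*$. Therefore
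\[
 \Omega_k\le\Omega(\theta_k,\delta^*)\le\frac{C\sqrt{\mu L}}{M\theta_k}\le C\varepsilon\sqrt\kappa\,\frac\mu{\theta_k}.
\]

\noindent\textit{Part (b).}
By \eqref{eq:Omega}, a step with $\varrho_k=\Delta$ has $\Omega_k\le\mu/(m\theta_k)$, so these steps contribute at most $\varepsilon S$. A step with $\theta_k<Y^2\mu$ has $\Omega_k\le\sqrt{\mu/\theta_k}\le Y\mu/\theta_k$, and there is no such step if $Y=1$.

To each remaining step attach the interval $I_k=[\theta_k-\delta_k/20,\theta_k+\delta_k/20]\subset[Y^2\mu/2,\infty)$. We bound the overlap of these intervals within one block $u$. For these steps $\delta_k=h(\theta_k)$, where $h(\lambda)=\min\{\dist(\lambda,E_u),\lambda/70\}$ is $1$-Lipschitz. If $I_j$ meets $I_k$, then $20|\theta_j-\theta_k|\le2\delta_k+|\theta_j-\theta_k|$, and so $|\theta_j-\theta_k|\le\delta_k/6$.

Let $k$ be the last step of the block whose interval contains a given point. All other such steps have indices in $[k-d,k-1]$. All but $d-\nu+1$ indices of that range label zeros of the polynomial $q$ of step $k$. Fewer than $J$ of these zeros lie within $\delta_k/6$ of $\theta_k$. Otherwise Lemma~\ref{lem:local}(b) and \eqref{eq:meet} would give $\dist(\theta_k,E_u)\le\delta_k/2$, contradicting $0<\delta_k\le\dist(\theta_k,E_u)$. The overlap is therefore at most $J+d-\nu+1\le2\varepsilon d$.

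There are $N'/d$ blocks, and $\Omega_k\le C\varpi(I_k)$ by Lemma~\ref{lem:loss} and \eqref{eq:Omega}. Hence the remaining steps contribute at most $C\varepsilon N'\varpi([Y^2\mu/2,\infty))$. The arcsine distribution on $[0,1]$ gives mass at most $\sqrt y$ to $[0,y]$. Since $1/\mu-1/L\ge1/(2\mu)$, it follows that $\varpi([Y^2\mu/2,\infty))\le2/Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Estimate \eqref{eq:one} proves the bound with $\Gamma=\kappa$. So we may assume $\varepsilon\le1$ and prove it with $\Gamma=1/\beta+C\varepsilon\kappa$. By \eqref{eq:growth} and $\beta\le2$, discarding fewer than $2d$ final steps changes the logarithm of the prefactor by at most $C\Lambda$. We may thus work in the setting of Section~\ref{sec:two}.

Let $R=\log(\|g^0\|/\|g^N\|)+CB\log(m\kappa)$, with $C$ large. Integrate Lemma~\ref{lem:two} against $\varpi$, which has no atoms, and apply Lemma~\ref{lem:loss}. Together with \eqref{eq:one}, this gives
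\begin{equation}\label{eq:pair}
 S\le R,\qquad\beta N'\le R+C\sum_{k=d}^{N-1}\Omega_k .
\end{equation}
We claim that $N'\le\Gamma_0R$ with $\Gamma_0=1/\beta+C\varepsilon\kappa$.

In case (a) of Lemma~\ref{lem:total}, \eqref{eq:pair} gives $\beta N'\le(1+C\varepsilon\sqrt\kappa)R$, and the claim follows from $1/\beta\le\sqrt\kappa/2$. In case (b), there is an absolute constant $C_2$ with
\[
 \beta N'\le R+C_2\bigl(\varepsilon N'/Y+\varepsilon R+\mathbf 1_{\{Y>1\}}YR\bigr),\qquad Y\ge1 .
\]
Choose $Y=\max\{1,2C_2\varepsilon/\beta\}$. If $Y=1$, then $C_2\varepsilon/\beta\le1/2$, and $\beta\le2$ gives
\[
 N'\le\frac R\beta\cdot\frac{1+C_2\varepsilon}{1-C_2\varepsilon/\beta}\le R\Bigl(\frac1\beta+\frac{C\varepsilon}{\beta^2}\Bigr).
\]
If $Y>1$, then $\beta N'/2\le CYR$, and so $N'\le C\varepsilon R/\beta^2$. Since $\beta^{-2}\le\kappa/4$, the claim holds in both cases. It says that
\[
 \log\frac{\|g^N\|}{\|g^0\|}\le C\log(m\kappa)\bigl(\Lambda+\log(N+1)\bigr)-\frac N{\Gamma_0}.
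\]

To remove $\log(N+1)$, let $\Gamma_1=\Gamma_0+\varepsilon\kappa$. From $1/m\le\varepsilon\le1$ we get $1/\Gamma_0-1/\Gamma_1\ge1/(Cm\kappa)$. Apply $\log(N+1)\le\log X+(N+1)/X$, with $X$ a large absolute multiple of $(m\kappa)^2$. The right-hand side above is then at most $C\Lambda\log(m\kappa)-N/\Gamma_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rasg}]
By Proposition~\ref{prop:instances}, $J=O(\log m)$ and $d=m+O(1)$. The first term in \eqref{eq:eps} is $O(\log m/m)$ if $\nu\le m/2$, and the second is if $\nu=m$. For general $\nu$, use the first term if $m-\nu\ge\sqrt{m\log m}$ and the second otherwise. This proves (a) and (b). For (c), Proposition~\ref{prop:all} gives $g^k\to0$, so $\mathcal J$ is eventually empty. A tail of the run is then dominant with the constants of case (i), and Theorem~\ref{thm:main} applies to it.
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}

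\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Take eigenvalues $\mu=\lambda_0<\lambda_1<\dots<\lambda_m=L$ with $1-\mu/\lambda_1>\rho$. Choose $g^0$ with no zero eigencomponent and with $\mathcal R(g^0)$ not an eigenvalue. An anchor with no zero eigencomponent has a full-rank window. Its projected matrix is the leading $m\times m$ block of an unreduced tridiagonal matrix similar to $A$, so the interlacing $\lambda_{j-1}<\vartheta_j<\lambda_j$ is strict. By induction, no step annihilates a component.

By \eqref{eq:gauss}, $\mathcal R(w)$ is a mean of the $m\ge2$ nodes with positive weights. Hence $\vartheta_1<\mathcal R(w)$, and $\vartheta_1$ is never admissible. So $\theta_k>\lambda_1$ for all $k\ge m$, and each such step multiplies the component at $\mu$ by more than $1-\mu/\lambda_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We build an example with $\ell$ nodes and pull it back by a Chebyshev polynomial. The pull-back is the standard polynomial-mapping construction for orthogonal polynomials~\cite{GV}.

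\medskip\noindent\textit{Step 1: an example on $[0,1]$.}
Let $y_1\in(0,1/4)$ be a small absolute constant, let $y_j=\frac12+\frac{2j-3}{4\ell}$ for $2\le j\le\ell$, and put
\[
 V(y)=(1-y/y_1)^\ell\prod_{j=2}^\ell(1-y/y_j).
\]
At the points $\hat y_i=\frac12+\frac{i-1}{2\ell}$, $1\le i\le\ell$, we have
\[
 \prod_{j\ge2}|\hat y_i-y_j|\ge(4\ell)^{1-\ell}(i-1)!\,(\ell-i)!\ge C^{-\ell}.
\]
Fix $y_1$ so small that $|V(\hat y_i)|>1$ for all $i$ and $\ell$. By continuity there are points $0=z_0<y_1<z_1<\dots<y_\ell<z_\ell<1$ with $|V(z_i)|=1$. Since $|V'|\le C^\ell$ on $[0,1]$, we have $|z_i-y_j|\ge C^{-\ell}$.

Let $P=\prod_j(y-y_j)$ and $Q=\prod_i(y-z_i)$. The same factorial estimate gives $C^{-\ell}\le|P'(y_j)|\le1$, and interlacing gives
\[
 (y_j-z_{j-1})(z_j-y_j)|P'(y_j)|\le|Q(y_j)|\le1 .
\]
The divided difference on these $2\ell+1$ points annihilates polynomials $F$ of degree at most $2\ell-1$, and its coefficients alternate in sign. Thus
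\begin{equation}\label{eq:base}
 \sum_{i=0}^\ell\frac{F(z_i)}{|(PQ)'(z_i)|}=\sum_{j=1}^\ell\tau_jF(y_j),\qquad
 \tau_j=\frac1{|P'(y_j)Q(y_j)|}\in[1,C^\ell].
\end{equation}

\noindent\textit{Step 2: the pull-back.}
Let
\[
 \chi(\lambda)=\frac12\Bigl(1-T_M\Bigl(\frac{L+\mu-2\lambda}{L-\mu}\Bigr)\Bigr).
\]
For $y\in[0,1]$, the equation $\chi=y$ has $M$ roots in $[\mu,L]$, counted with multiplicity, and they are simple if $0<y<1$. Their power sums of order less than $M$ do not depend on $y$. Expanding $F$ in powers of $\chi$, with coefficients of degree less than $M$, therefore shows that $\sum_{\chi(\lambda)=y}F(\lambda)$ is a polynomial in $y$ of degree at most $2\ell-1$ whenever $\deg F\le2m-1$.

Choose $A$ and $g^0$ so that the spectral measure of $g^0$ has mass $1/|(PQ)'(z_i)|$ at each root of $\chi=z_i$, counted with multiplicity. By \eqref{eq:base}, the $m$ roots of the equations $\chi=y_j$, with weights $\tau_j$, form a rule that is exact to degree $2m-1$. They are therefore the Ritz values and weights of the anchor $g^0$. Since $\chi(\mu)=0$ and $|\chi'|\le2M^2/L$ on $[\mu,L]$, every node is at least $y_1L/(2M^2)$. Hence every candidate carries at least $1/K$ of the total score, with $K=mC^\ell(CM^2)^r$.

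\medskip\noindent\textit{Step 3: the run.}
Use the $D=(2\ell-1)M<2m$ zeros of $V\circ\chi$ cyclically as reciprocal step-sizes. Each cycle divides the modulus of every eigencomponent by $V(\chi(0))$. So all anchors $g^{jD}$ have the same nodes and the same normalized weights. Every $k\ge m$ has a multiple $p\ge0$ of $D$ with $m\le k-p\le3m$, and the run is dominant. Finally, $M\beta\le1$ gives $-\chi(0)=\sinh^2(M\beta/2)\le CM^2/\kappa$, and so
\[
 \frac{\log V(\chi(0))}D\le\frac{|\chi(0)|}{y_1M}\le\frac{CM}\kappa .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AN} V. Andrievskii and F. Nazarov, A simple upper bound for Lebesgue constants associated with Leja points on the real line, \emph{J. Approx. Theory} 275 (2022), 105699.
\bibitem{CG} F. E. Curtis and W. Guo, $R$-linear convergence of limited memory steepest descent, \emph{IMA J. Numer. Anal.} 38 (2018), 720--742.
\bibitem{DL} Y.-H. Dai and L.-Z. Liao, $R$-linear convergence of the Barzilai and Borwein gradient method, \emph{IMA J. Numer. Anal.} 22 (2002), 1--10.
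\bibitem{Fl} R. Fletcher, A limited memory steepest descent method, \emph{Math. Program.} 135 (2012), 413--436.
\bibitem{GV} J. S. Geronimo and W. Van Assche, Orthogonal polynomials on several intervals via a polynomial mapping, \emph{Trans. Amer. Math. Soc.} 308 (1988), 559--581.
\bibitem{GM} G. H. Golub and G. Meurant, \emph{Matrices, Moments and Quadrature with Applications}, Princeton University Press, 2010.
\bibitem{Gr} A. Greenbaum, \emph{Iterative Methods for Solving Linear Systems}, SIAM, 1997.
\bibitem{Gu} R. Gu, Superlinear convergence of cyclic gradient methods with historical Ritz step sizes, arXiv:2610.32705, 2026.
\bibitem{GD} R. Gu and Q. Du, A modified limited memory steepest descent method motivated by an inexact super-linear convergence rate analysis, \emph{IMA J. Numer. Anal.} 41 (2021), 247--270.
\bibitem{Hu} N. Huang, On $R$-linear convergence analysis for a class of gradient methods, \emph{Comput. Optim. Appl.} 81 (2022), 161--177.
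\bibitem{LS} D. Li and R. Sun, On a faster $R$-linear convergence rate of the Barzilai--Borwein method, arXiv:2101.00205, 2021.
\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{Re} L. Reichel, The application of Leja points to Richardson iteration and polynomial preconditioning, \emph{Linear Algebra Appl.} 154--156 (1991), 389--414.
\bibitem{YY1} S. Yang and Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839, 2026.
\bibitem{YY2} S. Yang and Y.-X. Yuan, Global and unconditional $R$-linear convergence of rank-compressed weighted LMSD sweeps for strictly convex quadratics, arXiv:2609.12114, 2026.
\bibitem{ZGY} Y. Zhou, R. Gu and Y.-X. Yuan, Structured spectral step-sizes and rebound-aware ordering for gradient methods, arXiv:2606.25311, 2026.
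\end{thebibliography}

\end{document}
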